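# Universality in Log-Concave Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-concave maximum likelihood estimate is described by a polyhedral subdivision and finitely many heights. We determine how complicated these can be for rational samples in a fixed, sufficiently large dimension. First, the numbers that occur as heights are exactly the real exponentially algebraic numbers. Second, under Schanuel's conjecture, some heights have no closed form in elementary and generalized Lambert functions. Third, counting the cells of the subdivision is Turing equivalent to deciding the theory of the real exponential field. Hence a complete method for certifying the number of cells exists if and only if Tarski's exponential function problem has a positive answer. The first and third results are unconditional.

## 1 Introduction

Shape constraints make it possible to estimate a density without choosing a bandwidth, and log-concavity is one of the most widely used. By a *rational sample* $(X,w)$ we mean a finite set $X\subset\mathbb Q^d$ that affinely spans $\mathbb R^d$, with positive rational weights $w_x$ summing to one. The log-concave *maximum likelihood estimate* (MLE) is the solution $\hat f$ of

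$$\max\ \sum_{x\in X}w_x\log f(x)\quad\text{subject to}\quad \log f\text{ concave},\quad \int f=1 .$$

It exists and is unique, and $\log\hat f$ is piecewise linear on $\operatorname{conv}(X)$ [4, 12]. Its maximal regions of linearity are the *cells*, and the numbers $\log\hat f(x)$ for $x\in X$ are the *heights*. The optimal likelihood can be approximated efficiently [1]. Robeva, Sturmfels and Uhler showed that every regular subdivision occurs for suitable weights [12].

The study of exact solutions was begun by Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea [8]. They showed that heights are often transcendental, solved the case of one cell on the line with a generalized Lambert function, and certified examples using Smale's $\alpha$-theory. Their guiding problem was to determine the true number of cells, which floating point output does not reveal.

**Example 1.1.** For $X=\{0,1\}$ and $w=(2/3,1/3)$, the MLE is proportional to $e^{-ax}$, where $1/a-1/(e^a-1)=1/3$. Larger samples also give polynomial-exponential equations. They look very special, since they are the critical equations of a convex problem whose terms are integrals over polytopes. Can the root of an unrelated equation, such as $e^{e^{-x}}=1+x$, be a height?

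We show that the equations are not special at all. An *exponential polynomial* is an element of $\mathbb Q[u_1,\dots,u_n,e^{u_1},\dots,e^{u_n}]$. A real number is *exponentially algebraic* if it is a coordinate of a nonsingular real zero of $n$ exponential polynomials in $n$ unknowns, for some $n$. Let $\mathcal E$ be the set of these numbers. There is an absolute constant $d_0$ for which the following three statements hold, one for each notion of exactness in [8].

The first describes the heights completely.

**Theorem 1.2.** *For every $d\ge d_0$, the set of heights of rational samples in $\mathbb R^d$ is $\mathcal E$.*

The second concerns formulas for them.

**Corollary 1.3.** *Assume Schanuel's conjecture. For every $d\ge d_0$, some rational sample in $\mathbb R^d$ has a height that cannot be obtained from $\mathbb Q$ by algebraic operations, exponentials, logarithms and generalized Lambert functions.*

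The third concerns certification. Tarski asked whether the first-order theory $T_{\exp}$ of $(\mathbb R,+,\cdot,<,\exp)$ is decidable. Macintyre and Wilkie proved that it is if Schanuel's conjecture holds, and that decidability is equivalent to their Weak Schanuel Conjecture [10]. The unconditional problem is open; see [2] for recent progress.

**Theorem 1.4.** *For every fixed $d\ge d_0$, computing the number of cells of the MLE of a rational sample in $\mathbb R^d$ is Turing equivalent to deciding $T_{\exp}$.*

All three follow from Theorem 3.1, a universality theorem in the spirit of Mnëv [11]. It encodes a system with arbitrarily many unknowns in a sample of fixed dimension. The constant $d_0$ given by the proof is large, and we have not computed it. In particular, the results say nothing about planar samples.

## 2 Geometry of rational samples

This section gives two tools for building samples with a prescribed MLE.

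### 2.1 From rational moments to rational weights

Let $P\subset\mathbb R^d$ be a full-dimensional polytope with a rational polyhedral subdivision $\Delta$. Let $X\subset P\cap\mathbb Q^d$ be a finite set containing all vertices of $\Delta$. Write $L_\Delta$ for the space of continuous functions on $P$ that are affine on each cell. We regard it as a rational subspace of $\mathbb R^X$. The next lemma is a rational version of known optimality conditions; see [7] and [12, Theorem 3.7].

**Lemma 2.1.** *Let $h\in L_\Delta$ be concave with $\int_Pe^h=1$. Suppose that $\int_Pge^h\in\mathbb Q$ for all $g\in L_\Delta\cap\mathbb Q^X$. Then $e^h$ is the MLE of a rational sample $(X,w)$. The weights can be computed from these moments and from approximations to $h$.*

*Proof.* On each cell $C$ choose rational piecewise linear functions $\pi_x$, for $x\in X\cap C$, that are positive in the interior of $C$ and satisfy $\sum_x\pi_x(y)=1$ and $\sum_x\pi_x(y)x=y$. To obtain them, take for each $x$ a triangulation of $C$ in which every maximal simplex has $x$ as a vertex, and average the barycentric coordinates. Put $w_x^0=\sum_{C\ni x}\int_C\pi_xe^h>0$. By Jensen's inequality, $w=w^0$ satisfies

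$$\sum_xw_xg(x)\le\int_Pge^h\quad\text{for concave }g,\text{ with equality for }g\in L_\Delta. \tag{2.1}$$

On a small cube inside $C$ we may add to $(\pi_x)$ any sufficiently small affine dependence of $X\cap C$, and (2.1) persists. These dependences span $L_\Delta^\perp$, because a vector orthogonal to all of them is affine on each $X\cap C$. Hence (2.1) holds on a computable neighborhood of $w^0$ in $w^0+L_\Delta^\perp$. By hypothesis this affine space is defined over $\mathbb Q$, so the neighborhood contains a positive rational $w$. For any log-concave density $e^g$,

$$\sum_xw_x(g(x)-h(x))\le\int_P(g-h)e^h\le\int_P(e^g-e^h)\le0 .\qquad\square$$

### 2.2 Splines as volumes of fibers

A *spline* will mean a compactly supported function, not necessarily continuous, given by rational polynomials on finitely many rational polytopes. For a spline $\phi$ on $\mathbb R^n$ put

$$\|\phi\|=\max_{\nu\in\{0,1,2\}^n}\sup|\partial^\nu\phi|$$

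if these derivatives exist and are continuous, and $\|\phi\|=\infty$ otherwise. This norm is multiplicative on tensor products.

The next lemma realizes all small perturbations of one quadratic as fiber volumes of convex polytopes. It uses truncated powers and the interpretation of splines as projections of simplices [5, 6].

**Lemma 2.2.** *For each $n$ there are $K>0$ and a rational quadratic polynomial $\rho_0$, with $0.9K\le\rho_0\le K$ on $[-2,2]^n$, that have the following property. Let $\phi$ be a spline of degree at most $D$, supported in $[-3,3]^n$, with $\|\phi\|<1/n$. Let $\Sigma$ be the standard simplex in $\mathbb R^{n+D}$. Then one can compute a positive, concave, rational piecewise linear function $r$ on $[-2,2]^n\times\Sigma$ such that*

$$\rho_0(x)+\phi(x)=\int_\Sigma r(x,y)\,dy .$$

*Proof.* Put

$$G(x)=\max(0,\min_ix_i),\qquad U(x)=\sum_i|x_i|+\sum_{i<j}|x_i-x_j|,\qquad \mathcal D=\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n).$$

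The function $\sum_i\partial_iG$ is the indicator of the positive orthant. So $\mathcal DG=\delta_0$ and $\phi=G*\mathcal D\phi$. Both $U+G$ and $U-G$ are convex: across a hyperplane $x_i=0$ or $x_i=x_j$, the gradient of $G$ jumps by at most half as much as that of $U$.

Let $\Pi=\prod_{i=1}^n[-4i,4i]$. Choose an integer $K\ge10\operatorname{vol}(\Pi)\max(U+G)$, where the maximum is over $[-2,2]^n-\Pi$, and set

$$\rho_0(x)=K-\int_\Pi U(x-y)\,dy .$$

For uniform $y\in\Pi$, the densities of $y_i$ and $y_i-y_j$ are constant on $[-4,4]$. Hence $\rho_0$ is a rational quadratic on $[-2,2]^n$, and it satisfies the stated bounds. Moreover,

$$\rho_0(x)+\phi(x)=K-\sum_\pm\int_\Pi(U\mp G)(x-y)\,\frac{1\pm\mathcal D\phi(y)}2\,dy .$$

The two weights $(1\pm\mathcal D\phi)/2$ are positive. On the simplices of a fine enough rational triangulation of $\Pi$, they are therefore polynomials with positive Bernstein coefficients in degree $D$. Consider the Bernstein monomial with exponents $m_0,\dots,m_n$ on one simplex. Up to a positive rational factor, it is the image of Lebesgue measure on $\Sigma$ under the affine map that sends $m_i+1$ vertices of $\Sigma$ to the $i$th vertex.

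It follows that $\rho_0+\phi=K-\int_\Sigma r_0(x,y)\,dy$, where

$$r_0(x,y)=\sum_jc_j\,(U\mp G)(x-A_j(y)).$$

Here the $A_j$ are rational affine maps, the $c_j$ are positive rationals, and $\sum_jc_j\operatorname{vol}\Sigma=\operatorname{vol}\Pi$. Thus $r_0$ is convex and at most $K/(10\operatorname{vol}\Sigma)$. Take $r=K/\operatorname{vol}\Sigma-r_0$. $\square$

## 3 Universality of the heights

A *presentation* of a number $\alpha$ consists of a square system of exponential polynomials, a rational point passing Smale's $\alpha$-test for it in the form of [9], and an exponential polynomial whose value at the associated zero is $\alpha$. The test is a strict inequality between computable numbers, so presentations can be enumerated. Every nonsingular real zero has such a rational point nearby, from which Newton's method computes it to any precision.

**Theorem 3.1.** *There are an absolute constant $d_0$ and an algorithm that does the following. Given $d\ge d_0$ and a presentation of a number $\alpha\ge0$, it returns a rational sample in $\mathbb R^d$ and an integer $C$ such that*

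1. *one of the heights is $-\alpha$;*
2. *the number of cells is $C$ if and only if $\alpha=0$.*

The unknowns of the system will be parameters of a concave piecewise linear function. We then change its domain very slightly, so that the given equations force all moments in Lemma 2.1 to be exactly rational. We begin with a normal form.

**Lemma 3.2.** *From a presentation of $\alpha\ge0$ one can compute rational polynomials $F_1,\dots,F_m$ of degree at most two in $u_1,\dots,u_m,e^{-u_1},\dots,e^{-u_m}$, and a computable nonsingular zero $u^*$, such that $u_1^*=\alpha$ and $u_j^*>0$ for $j>1$.*

*Proof.* Introduce new unknowns for $\alpha$, for every exponential, and for every intermediate product. All equations are then quadratic or of the form $b=e^a$. Choose an integer $K$ larger than the absolute values of all coordinates. Shift every unknown except the one for $\alpha$ by $K$, and add an unknown $u_m$ with equation $u_m=K$. In the shifted unknowns, an exponential equation can be written $(b-K)e^{-a}=e^{-u_m}$. Each step preserves nonsingularity. $\square$

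### 3.1 A family of tent functions

The construction depends on integers $k$ and $M\ge9$. We will fix $k$ and let $M\to\infty$. Put $\varepsilon=2^{-M}$. A quantity is *moderate* if it is $O(M^C)$ for some $C$, and *negligible* if it is $O(M^{-C})$ for every $C$. The constants here may depend on the input and on $k$. In contrast, *bounded* will always mean bounded by an absolute constant, independent of the input, $k$ and $M$.

Define

$$\psi(a)=\int_0^{1/M}2M(1-M\xi)e^{-a\xi}\,d\xi,\qquad \chi(a)=\int_0^{1/M}(1-M\xi)^2e^{-a\xi}\,d\xi,\qquad \kappa=1-\psi .$$

Integration by parts gives $\kappa(a)=a\chi(a)$. The function $\psi$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$ with $\psi(0)=1$, and $\psi(Ma)$ does not depend on $M$.

The parameter vector $t$ has coordinates

$$u_j,\ v_j,\ v_j'\quad(1\le j\le m),\qquad s,\qquad p,\qquad z,\qquad z'.$$

We call $u_j,v_j,v_j',s$ the *inner parameters*. Together with $p$ they are the $N=3m+2$ *cap parameters*. The letters $a,b$ denote arbitrary parameters.

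Take a rational polygon $Q=-Q\subset[-2,2]^2$ with $2N$ vertices, and label its pairs of opposite vertices by the cap parameters. Mark off a small rational triangle, called a *cap*, at each vertex. The caps should be disjoint, and opposite caps should be negatives of each other. Let $\ell_a$ be the convex function on $Q$ that vanishes outside the two caps labeled $a$, is affine on each of them, and equals $1$ at their tips.

Let $W$ be the standard simplex in $\mathbb R^3$. For $\tau\in W^9$, let $\lambda(\tau)\in[0,9]$ be the sum of the first coordinates of its nine components. Put

$$\Gamma=\{(\xi,\tau)\in\mathbb R\times W^9:\ 0\le\xi\le1+\lambda(\tau)/M\},$$

and let $\Gamma'$ be a second copy, with coordinates $(\xi',\tau')$. On $\Omega=Q^k\times\Gamma\times\Gamma'$, which has dimension $n=2k+56$, define

$$h_t=-\sum_{i=1}^k\ \sum_{a\text{ cap}}a\,\ell_a(x_i)-z\xi-z'\xi',\qquad Z[\phi](t)=\int_\Omega\phi\,e^{h_t}.$$

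We call $\Gamma$, $\Gamma'$ and the copies of $Q$ *blocks*. For a product $\Omega'$ of some blocks, $Z_{\Omega'}[\phi]$ is defined in the same way, using only the corresponding terms of $h_t$. For instance,

$$B:=Z_Q[1]=A_0+\sum_{a\text{ cap}}A_a\,\psi(Ma),$$

where $A_a$ is the total area of the caps labeled $a$, and $A_0$ is the remaining area.

### 3.2 The prescribed solution

Let $\rho_0$ be the quadratic of Lemma 2.2. Choose rationals $q_j$ with $0<u_j^*-q_j<\varepsilon^2$. Let $q=(q_a)$ be the parameter vector with $u_j=q_j$ and all other coordinates zero. Choose rationals $c_0$ and $\mu_a$ within $\varepsilon$ of $Z[\rho_0](q)$ and $-\partial_a\log Z[\rho_0](q)$, respectively. They have positive limits as $M\to\infty$. The bounds on $\rho_0$ give $\mu_z,\mu_{z'}\le5/9+o(1)$.

We extend $u^*$ to a parameter vector $t^*$ by solving the following equations in turn for $v_j,v_j',s,z,z',p$:

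$$u_j=q_j+\varepsilon\kappa(v_j),\qquad \psi(v_j)\psi(v_j')=c_j,\qquad \sum_{a\text{ inner}}\mu_aa=c', \tag{3.1}$$

$$\psi(z)=\Lambda,\qquad \Lambda\,\psi(z')=1,\qquad p=z/M . \tag{3.2}$$

Here

$$\Lambda=\frac1{A_p}\Big(c-A_0-\sum_{a\text{ inner}}A_a\psi(Ma)\Big),$$

and the rational constants $c_j,c',c$ are chosen in turn so that $v_j'$, $s$ and $z$ lie in $(0,\varepsilon)$.

The difference $t^*-q$ is negligible. All cap parameters of $t^*$ are positive, except possibly $u_1^*=\alpha$. Equations (3.2) also give

$$B(t^*)=c\in\mathbb Q . \tag{3.3}$$

This last fact is what will keep the dimension bounded.

Put $\omega=\mu_z+\mu_p/M$ and $\omega'=\mu_{z'}$, and define

$$T(t)=c_0\,e^{-\omega z-\omega'z'}\Big(1+c'-\sum_{a\text{ inner}}\mu_aa-\mu_p(p-z/M)\Big).$$

The bracket equals $1$ at $t^*$. Therefore

$$T(t^*)=c_0e^{-\omega z^*-\omega'z'^*},\qquad -\partial_a\log T(t^*)=\mu_a\quad\text{for every parameter }a. \tag{3.4}$$

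Write $E\equiv E'$ if two functions have the same value and the same gradient at $t^*$. This relation respects sums and products. A product of two functions vanishing at $t^*$ is $\equiv0$.

**Proposition 3.3.** *There are absolute constants $k$ and $D$ with the following property. For large $M$ one can compute a spline $\phi$ of degree at most $D$, supported in $[-3,3]^n$, such that $\|\phi\|$ is negligible and $Z[\rho_0+\phi]\equiv T$.*

We first deduce the theorem, and then prove the proposition in Sections 3.3 and 3.4.

*Proof of Theorem 3.1.* Take $M$ so large that $\|\phi\|<1/n$, and let $r$ be given by Lemma 2.2. Average $r$ over permutations of the $k$ copies of $Q$ and over the sign changes $x_i\mapsto-x_i$. These symmetries preserve $h_t$, so the integral of $e^{h_t}$ over the rational polytope

$$\{(x,y,\eta):\ x\in\Omega,\ y\in\Sigma,\ 0\le\eta\le r(x,y)\}$$

is still $Z[\rho_0+\phi](t)$. This polytope has dimension $d_0=2n+D+1$. If $d>d_0$, take its product with a unit cube.

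Call a coordinate *passive* if it is neither $\xi$, nor $\xi'$, nor a coordinate of $Q^k$. Apply Steiner symmetrization in each passive coordinate in turn. The result is a rational polytope with the same fiber volumes over the other coordinates, and it is invariant under sign changes of the passive coordinates. Scale one passive coordinate by $1/c_0$, and call the result $P$. By (3.4), the concave function

$$h=h_{t^*}+\omega z^*+\omega'z'^*$$

satisfies $\int_Pe^h=1$.

The caps divide $Q$ into $2N+1$ pieces. Let $\Delta$ be the preimage in $P$ of the product subdivision of $Q^k$. When we cross a wall in the $i$th copy of $Q$, the gradient of a function in $L_\Delta$ changes only in the coordinates of $x_i$. Hence that part of the gradient depends only on the piece containing $x_i$, and the gradient in the coordinates outside $Q^k$ is constant. So $L_\Delta$ is spanned by the affine functions and the $2Nk$ functions obtained by restricting some $\ell_a(x_i)$ to a single cap.

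Under the density $e^h$, the passive coordinates and the $x_i$ have mean zero by symmetry. By (3.4), the coordinates $\xi$ and $\xi'$ have means $\mu_z$ and $\mu_{z'}$. By (3.4) and symmetry, each single-cap function labeled $a$ has mean $\mu_a/(2k)$. All these moments are rational.

Let $X$ consist of the vertices of $\Delta$ and one further point of $P$. At that point $x_1$ is the tip of a cap labeled $u_1$, we have $\xi=\omega$ and $\xi'=\omega'$, and all other coordinates vanish. By Lemma 2.1, $e^h$ is the MLE for some rational weights on $X$. The height at the further point is $-\alpha$. The number of cells is $(2N+1)^k$ if $\alpha>0$, and $C=(2N-1)^k$ if $\alpha=0$.

For a given $M$, every step here and below is an exact operation on rational data or a rational approximation of computable data. The conditions requiring $M$ to be large concern only rational data, such as signs, supports, invertibility of a matrix and the inequality $\|\phi\|<1/n$. They are decidable, so the algorithm can try successive values of $M$ until they hold. $\square$

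### 3.3 Exact representations of small errors

For a spline $g$ supported in $[0,\infty)$, write $\hat g(a)=\int g(\xi)e^{-a\xi}d\xi$. The right endpoint of the support of $g$ is the *length* of $\hat g$.

**Definition 3.4.** A *factor* is either a parameter $a$, of length zero, or a transform $\hat g(a)$ with $g$ of bounded degree. If $a$ is a cap parameter, the length must be at most $1/2$.

An *expression* is a rational linear combination, depending on $M$, of products of a bounded number of factors. In each product, the total length of the factors in $z$ must be at most $2/3+o(1)$, and likewise for $z'$. The expression is *thin* if these two totals are $o(1)$.

The *size* of an expression is obtained by replacing each coefficient by its absolute value, each factor $a$ by $1$, and each factor $\hat g$ by $\|g\|_{L^1}$. An expression is moderate or negligible if its size is.

The number of products in an expression is unrestricted. The product of an expression with a thin expression is again an expression. Near $t^*$, an expression and its first two derivatives are $O(\text{size})$.

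For rational $l>0$ we have $e^{-la}=1-a\,\widehat{1_{[0,l]}}(a)$. Thus $T$ and the $F_i$ are moderate expressions. A transform of length one can be split as $\hat g_1+e^{-a/2}\hat g_2$, with $\hat g_1,\hat g_2$ of length at most $1/2$. Hence $\Lambda$ is a moderate thin expression. The same holds for $Z_Q[\pi]$ when $\pi$ is a monomial of degree at most two.

**Lemma 3.5.** *Every moderate expression $E$ can be written as*

$$E=\gamma+\sum_a\gamma_a(a-q_a)+\sum_{a,b}E_{ab}\,(a-q_a)(b-q_b)+R,$$

*where $\gamma,\gamma_a\in\mathbb Q$, the expressions $E_{ab}$ are moderate, and the expression $R$ has size at most $\varepsilon^2$. No new parameters appear and no lengths increase. Moreover, $\gamma=E(q)+O(\varepsilon^2)$ and $\gamma_a=\partial_aE(q)+O(\varepsilon^2)$.*

*Proof.* Let $\hat g(a)$ have length $l$. For a continuous piecewise linear function $\beta$ on $[0,l]$ with $\beta(l)=0$, integration by parts gives

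$$\hat g(a)=-\beta(0)+(a-q_a)\hat\beta(a)+\hat g_0(a),\qquad g_0=g-\beta'+q_a\beta .$$

Choose $\beta$ rational and close in $W^{1,1}$ to the solution of $\beta'-q_a\beta=g$ with $\beta(l)=0$. Then $\sup|\beta|=O(\|g\|_{L^1})$, and $\|g_0\|_{L^1}$ is as small as we wish. Apply the same identity to $\hat\beta$. Do this for every factor of $E$ and multiply out. The last assertion follows by evaluating and differentiating at $q$. $\square$

The function $\kappa(a)/a$ has complex zeros, so we cannot divide by it exactly. We can, however, do so with negligible error.

**Lemma 3.6.** *For each parameter $a$ there are thin expressions $V(a)$ and $R(a)$, the first moderate and the second negligible, such that $a=\kappa(a)V(a)+R(a)$.*

*Proof.* Put $\theta=\psi^l(1-3M\chi)$ for a positive integer $l$. This is the transform of a function whose $L^1$ norm does not depend on $M$, so we estimate that norm for $M=1$. The probability density with transform $\psi^l$ is log-concave, hence unimodal. Its supremum tends to zero as $l\to\infty$ by the local limit theorem. Its $L^1$ distance from any translate by at most one is at most twice that supremum. Since $3\chi$ is the transform of a probability density on $[0,1]$, we can fix $l$ so that the norm for $\theta$ is at most $1/2$.

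Let $j=\lfloor\sqrt M\rfloor$. Multiply the identity

$$1-\theta=\kappa\,(1+\psi+\dots+\psi^{l-1})+3M\chi\psi^l$$

by $1+\theta+\dots+\theta^{j-1}$. This gives

$$1=\kappa\,(1+\hat g_1)+\chi\,\hat g_0+\theta^j,$$

where $\hat g_0,\hat g_1$ have length $O(M^{-1/2})$ and $g_0,g_1$ have $L^1$ norm $O(M)$.

The degrees of $g_0$ and $g_1$ are not bounded, so we replace them by rational step functions within $\varepsilon$ in $L^1$, without increasing their lengths. The identity then holds with $\theta^j$ replaced by $\hat g=\psi-\kappa\hat g_1-\chi\hat g_0$. Here $g$ is a spline of degree at most three, and $\|g\|_{L^1}\le2^{-j}+3\varepsilon$. Multiplying by $a$ gives the claim, with $V=a+a\hat g_1+\hat g_0$ and $R=a\hat g$. $\square$

We already know that $t^*-q$ is numerically small. The next lemma says that its coordinates are the *exact* values of small expressions with rational data. This is where the equations $F_i=0$ enter.

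**Lemma 3.7.** *For every parameter $a$ there is a negligible thin expression $\Phi_a$ with $a^*-q_a=\Phi_a(t^*)$. There is also a negligible expression $\Phi$ in the inner parameters alone with $\Lambda(t^*)-1=\Phi(t^*)$.*

*Proof.* All functions in this proof are evaluated at $t^*$. Call a quantity *controlled* if it is the value of a negligible thin expression. Negligible rational numbers are controlled. So are sums of controlled quantities, and their products with moderate thin expressions. By Lemma 3.6, $a$ is controlled whenever $\kappa(a)$ is.

First, $u_j-q_j=\varepsilon\kappa(v_j)$ is controlled. Expand $F_i$ by Lemma 3.5, substitute this equality, and divide the equation $F_i=0$ by $\varepsilon$. We obtain

$$\sum_j\gamma_{ij}\,\kappa(v_j)=-\varepsilon^{-1}(\gamma_i+R_i)-\varepsilon\sum_{j,l}F_{ijl}\,\kappa(v_j)\kappa(v_l).$$

Since $F_i(u^*)=0$ and $|u_j^*-q_j|<\varepsilon^2$, we have $\gamma_i=O(\varepsilon^2)$. So the right side is controlled. The rational matrix $(\gamma_{ij})$ tends to the Jacobian of $F$ at $u^*$, which is invertible. Hence each $\kappa(v_j)$ is controlled, and so is $v_j$.

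Next, (3.1) gives

$$\kappa(v_j')=(1-c_j)-\kappa(v_j)\psi(v_j'),\qquad \sum_{a\text{ inner}}\mu_a(a-q_a)=c'-\sum_{a\text{ inner}}\mu_aq_a .$$

The number $1-c_j$ and the right side of the second equation are negligible rationals. So $v_j'$ is controlled, and then so is $s$.

Now expand $\Lambda-1$ by Lemma 3.5. Its constant term is negligible because $\Lambda=\psi(z)$ at $t^*$. Therefore $\Lambda-1$ is controlled. Only inner parameters have been used so far, so this gives $\Phi$. Finally, (3.2) yields

$$\kappa(z)=-\Phi,\qquad \kappa(z')=\Phi\,\psi(z')\qquad\text{at }t^*. \tag{3.5}$$

Thus $z$, $z'$ and $p=z/M$ are controlled. The number of stages in this argument does not depend on $m$, so the number of factors in each product stays bounded. $\square$

**Corollary 3.8.** *If a moderate expression $E$ has negligible value and gradient at $t^*$, then $E\equiv E'$ for a negligible expression $E'$.*

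*Proof.* In Lemma 3.5, the numbers $\gamma$ and $\gamma_a$ are negligible. Since $(a-q_a-\Phi_a)(b-q_b-\Phi_b)\equiv0$, we may replace each product $(a-q_a)(b-q_b)$ by the negligible thin expression

$$(a-q_a)\Phi_b+(b-q_b)\Phi_a-\Phi_a\Phi_b .\qquad\square$$

### 3.4 Correcting the polytope

Let $\Omega'$ be a product of blocks. We say that a function $E$ is *carried by $\Omega'$ at cost $\delta$* if $E\equiv Z_{\Omega'}[\phi]$ for a spline $\phi$ of bounded degree, supported in $[-3,3]^{\dim\Omega'}$, with $\|\phi\|\le\delta$.

Costs add under sums, and they multiply under products that use disjoint sets of blocks. The constant $1$ is carried by $Q$ at cost $O(1)$, using a bump of integral one that avoids the caps. So extra copies of $Q$ can always be added. We write $Q^\bullet$ for a product of a bounded number of copies of $Q$.

Call a transform $\hat g$ *smooth* if $g$ has bounded degree and is $C^4$ on all of $\mathbb R$. In each of the following cases, a smooth transform is carried by one block at cost $O(\|g\|_{C^4})$.

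**(a)** Suppose $a$ is a cap parameter and $\hat g(a)$ has length at most $3/4$. On one cap labeled $a$, take rational affine coordinates $(\ell,\ell')$ with $\ell=\ell_a$, such that the cap contains $[0,3/4]\times[0,1]$. Use $\phi=g(\ell)\beta(\ell')$, where $\beta$ is a fixed, suitably normalized $C^4$ spline supported in $[0,1]$.

**(b)** Suppose $\hat g(z)$ has length at most $1+8/M$. On $\Gamma$ use $\phi=g(\xi)\beta(\tau)$, where $\beta$ is a fixed spline of finite norm and integral one, supported in $W^9\cap\{\lambda\ge8\}$. The same works for $z'$ and $\Gamma'$.

**Lemma 3.9.** *An expression of size $\delta$ is carried by $Q^\bullet\times\Gamma\times\Gamma'$ at cost $M^{O(1)}\delta$. If it involves neither $p$ nor $z$, then $\Gamma$ can be omitted. If it involves only inner parameters, then both $\Gamma$ and $\Gamma'$ can be omitted.*

*Proof.* Order the parameters in six levels:

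$$\{v_j,v_j'\}_j\ \prec\ \{u_j\}_j\ \prec\ s\ \prec\ z'\ \prec\ z\ \prec\ p .$$

For each parameter $a$ we define a moderate thin expression $\sigma_a$ with $\sigma_a(t^*)=1$. First put

$$\sigma_{v_j}=\sigma_{v_j'}=\psi(v_j)\psi(v_j')/c_j,\qquad \sigma_{z'}=\psi(z')\Lambda,\qquad \sigma_z=\psi(z)\psi(z').$$

If $a$ is one of $u_j,s,p$, then (3.1) and (3.2) give $a^*=E_a(t^*)$, where $E_a$ is a moderate thin expression in parameters of lower level. In that case put $\sigma_a=\psi(a)+\chi(a)E_a$. Its value at $t^*$ is $1$ because $\psi(a)+a\chi(a)=1$.

In every case,

$$\tilde\sigma_a:=\sigma_a^7(8-7\sigma_a)\equiv1 .$$

Each term of $\tilde\sigma_a$ contains seven or eight factors $\psi(a)$ or $\chi(a)$. Its other factors have lower level, except at the lowest level. There the terms are multiples of $\psi(v_j)^i\psi(v_j')^i$ with $i\in\{7,8\}$.

The splines underlying $\psi$ and $\chi$ have moderate total variation. A convolution of seven or eight of them is therefore $C^5$, with moderate $C^5$ norm. Multiplying its transform by one more factor in $a$ either differentiates it once or convolves it with a spline. The result is a smooth transform, whose $C^4$ norm is at most $M^{O(1)}$ times the size of that factor.

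Now take the given expression. If $\Gamma$ is to be used, multiply by $\tilde\sigma_z$, so that every product contains a factor in $z$. Do the same for $\Gamma'$ and $z'$. Then go through the levels from highest to lowest. Multiply each factor in a parameter $a$ of the current level by its own copy of $\tilde\sigma_a$, expand, and merge that factor with the new factors in $a$. It becomes smooth. The other new factors have lower level, or else form a smooth power $\psi^7$ or $\psi^8$ at the lowest level.

There are only six levels. So at the end each product consists of a bounded number of smooth transforms, and lengths have grown by $O(1/M)$. Merge all transforms in $z$ into one, and likewise for $z'$. Apply (b) to these. Apply (a), on a separate copy of $Q$, to each remaining transform. $\square$

The integrals over $\Gamma$ that occur in $Z[\rho_0]$ are too long to be expressions. The slanted end of $\Gamma$ was chosen to deal with them.

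**Lemma 3.10.** *Let $\Theta=Z_\Gamma[\pi]$ for a monomial $\pi$ of degree at most two. Then*

$$\Theta(z)=S(z)+Y(z)\kappa(z)^2,$$

*where $S$ is a moderate thin expression, and both $Y$ and $Y\kappa$ are carried by $\Gamma$ at moderate cost. The same holds for $\Gamma'$ and $z'$.*

*Proof.* Cut $\Gamma$ along $\xi=\lambda(\tau)/M$. The lower part contributes a moderate factor of length at most $9/M$.

In the upper part substitute $\xi=\xi_0+\lambda(\tau)/M$, with $\xi_0\in[0,1]$. Each term of $\pi$ then involves at most two of the nine copies of $W$. Each of the other seven contributes $\frac M2\chi(z)$. So the upper part contributes $\chi^7\hat g$, where $g$ has bounded degree and moderate $L^1$ norm, and $\hat g$ has length at most $1+2/M$.

Taylor's formula gives $\hat g=\gamma+\gamma'z+z^2\hat g_2$, where $\gamma,\gamma'$ are moderate rationals and

$$g_2(\xi)=\int_\xi^\infty(\eta-\xi)g(\eta)\,d\eta\qquad(\xi\ge0).$$

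Let $S$ be the contribution of the lower part plus $\chi^7(\gamma+\gamma'z)$, and let $Y=\chi^5\hat g_2$. The identity follows from $\kappa=z\chi$. Both $Y$ and $Y\kappa=Y-Y\psi$ are smooth, with moderate $C^4$ norm and length at most $1+8/M$. So (b) applies. $\square$

*Proof of Proposition 3.3.* Each monomial of $\rho_0$ involves at most two copies of $Q$. The other copies contribute $B^{k-2}$ to its integral, and (3.3) gives

$$B^{k-2}\equiv c^{k-2}+(k-2)c^{k-3}(B-c).$$

Therefore $Z[\rho_0]$ is $\equiv$ a sum of $O(1)$ terms of the form $\Theta(z)\Theta'(z')J$. Here $\Theta$ and $\Theta'$ are integrals over $\Gamma$ and $\Gamma'$ as in Lemma 3.10, and $J$ is a moderate thin expression. Multiplying the monomials by fixed cutoff splines shows that $\Theta$, $\Theta'$ and $J$ are carried at moderate cost by $\Gamma$, $\Gamma'$ and $Q^3$, respectively. From here on, $k$ affects only the coefficients and the number of terms.

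Write $\Theta=S+Y\kappa(z)^2$ and $\Theta'=S'+Y'\kappa(z')^2$. By (3.5), the squares of $\kappa(z)+\Phi$ and of $\kappa(z')-\Phi\psi(z')$ are $\equiv0$. Hence

$$\Theta-S\equiv-2\Phi\,Y\kappa-\Phi^2\,Y,\qquad \Theta'-S'\equiv2\Phi\,Y'\kappa\psi-\Phi^2\,Y'\psi^2 . \tag{3.6}$$

By Lemma 3.9, $\Phi$ is carried by $Q^\bullet$ at negligible cost, and $S'$ is carried by $Q^\bullet\times\Gamma'$ at moderate cost. The first relation in (3.6) now shows that $\Theta-S$ is carried by $Q^\bullet\times\Gamma$ at negligible cost.

Since $\psi=1-\kappa$, the functions $Y'\kappa\psi$ and $Y'\psi^2$ are integer combinations of $Y'$, $Y'\kappa$ and $Y'\kappa^2=\Theta'-S'$. All three are carried by $Q^\bullet\times\Gamma'$ at moderate cost. The second relation in (3.6) then shows that $\Theta'-S'$ is carried by $Q^\bullet\times\Gamma'$ at negligible cost.

It follows that

$$\Theta\Theta'J-SS'J=(\Theta-S)\,S'J+\Theta\,(\Theta'-S')\,J$$

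is carried by $Q^\bullet\times\Gamma\times\Gamma'$ at negligible cost. So is $Z[\rho_0]-E$, where $E$ is the moderate expression obtained by summing the terms $SS'J$. In particular, $Z[\rho_0]-E$ has negligible value and gradient at $t^*$.

The function $Z[\rho_0]-T$ also has negligible value and gradient at $t^*$, by (3.4) and the choice of $c_0$ and $\mu_a$. Corollary 3.8 therefore applies to the moderate expression $T-E$. By Lemma 3.9, $T-E$ is carried by $Q^\bullet\times\Gamma\times\Gamma'$ at negligible cost. Hence so is $T-Z[\rho_0]$.

The number of copies of $Q$ used does not depend on the input, on $M$, or on $k$. Fix $k$ to be at least this number, and fill the unused copies with bumps of integral one that avoid the caps. The resulting spline $\phi$ on $\Omega$ has degree at most an absolute constant $D$, and $Z[\phi]\equiv T-Z[\rho_0]$. $\square$

## 4 Closed forms and certification

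We use the following unconditional results about the real exponential field. Part 3 also follows from [2, Theorem 12.4 and Propositions 4.10 and 4.11].

**Theorem 4.1** (Wilkie [13]; Macintyre and Wilkie [10]).

1. *Every set definable without parameters is a projection of the real zero set of an exponential polynomial.*
2. *If an exponential polynomial in $n$ unknowns has a real zero, then it has one that is also a nonsingular zero of a system of $n$ exponential polynomials in those unknowns* [13, Theorem 5.1].
3. *There is a recursive set of true sentences that, together with the true existential sentences, axiomatizes $T_{\exp}$.*

Parts 1 and 2 show that every real number definable without parameters lies in $\mathcal E$. The converse holds because a nonsingular zero can be isolated by a rational box.

### 4.1 The set of heights

*Proof of Theorem 1.2.* By [12, Proposition 2.3], the height vector is the unique maximizer of $w\cdot y-\int\exp h_{X,y}$, where $h_{X,y}$ is the least concave function with $h_{X,y}(x)\ge y_x$ for all $x\in X$. On each of the finitely many cones of the secondary fan of $X$, the integral is an explicit rational combination of divided differences of $\exp$. Coinciding heights require only finitely many case distinctions. So the height vector is definable without parameters, by a formula computable from $(X,w)$. Every height therefore lies in $\mathcal E$.

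Conversely, let $\beta\in\mathcal E$. Choose a positive integer $j$ such that $\alpha=\log j-\beta\ge0$. Then $\alpha\in\mathcal E$, and Theorem 3.1 gives a sample with height $-\alpha$. Dividing the first coordinate of every sample point by $j$ multiplies the density by $j$. That height becomes $\beta$. $\square$

### 4.2 Lambert functions do not suffice

Say that a complex number has a *closed form* if it occurs in a sequence $\beta_1,\dots,\beta_r$ in which each pair $(\beta_i,e^{\beta_i})$ is algebraically dependent over $\mathbb Q(\beta_j,e^{\beta_j}:j<i)$. This allows field operations, roots of polynomials, exponentials and logarithms. It also allows all branches of the generalized Lambert functions used in [8], which invert the product of $e^x$ with a rational function.

For a finite-dimensional $\mathbb Q$-subspace $V\subset\mathbb C$, put

$$\delta(V)=\operatorname{trdeg}\mathbb Q(V,e^V)-\dim_{\mathbb Q}V .$$

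This is Zilber's predimension [14]. It satisfies $\delta(U\cap V)+\delta(U+V)\le\delta(U)+\delta(V)$. Schanuel's conjecture states that $\delta(V)\ge0$ for all $V$. We use it to exclude towers of closed-form operations, in the manner of Chow [3].

*Proof of Corollary 1.3.* Let $x>0$ be the real root of $e^{e^{-x}}=1+x$, and put $y=e^{-x}$. The number $x$ is definable, so it is a height by Theorem 1.2.

If $y=cx$ with $c\in\mathbb Q$, then $1+x=(cx)^{-c}$. This makes both $x$ and $e^{-x}$ algebraic, contrary to Lindemann's theorem. So $U=\mathbb Qx+\mathbb Qy$ has dimension two. Since $e^x=1/y$ and $e^y=1+x$, Schanuel's conjecture implies that $x$ and $y$ are algebraically independent and that $\delta(U)=0$.

For integers $(i,j)\ne(0,0)$ we have $e^{ix+jy}=y^{-i}(1+x)^j$. As functions of two independent variables, $ix+jy$ and $y^{-i}(1+x)^j$ have nonzero Jacobian. Hence every line in $U$ has $\delta=1$.

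Suppose that $x$ has a closed form. Append $y$ to its sequence, and let $V_i$ be the $\mathbb Q$-span of the first $i$ terms. By induction, $\delta(V_i)\le0$. Therefore

$$\delta(U\cap V_i)\le\delta(U)+\delta(V_i)-\delta(U+V_i)\le0$$

for every $i$. The dimension of $U\cap V_i$ rises from zero to two in steps of at most one. So one of these spaces is a line, which is a contradiction. $\square$

### 4.3 Counting the cells

*Proof of Theorem 1.4.* The number of cells depends only on the relatively open cone of the secondary fan that contains the height vector. By Section 4.1, the assertion that there are exactly $j$ cells is a sentence computable from $(X,w)$ and $j$. So an oracle for $T_{\exp}$ computes the number of cells, in every dimension.

Conversely, suppose that we have an oracle counting cells in one dimension $d\ge d_0$. Given a presentation of a number $\beta$, we decide whether $\beta=0$ by applying Theorem 3.1 to $\alpha=\beta^2$.

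By adding unknowns and summing squares, any existential sentence can be effectively rewritten as the assertion that an exponential polynomial $H$ has a real zero. By Theorem 4.1(2), this assertion is true exactly when $H$ vanishes at a nonsingular zero of some square system. We can enumerate the presentations of all such values of $H$ and test each one with the oracle. Thus the true existential sentences are enumerable relative to the oracle. By Theorem 4.1(3), so is $T_{\exp}$. Since $T_{\exp}$ is complete, it is decidable relative to the oracle. $\square$

By a *certification method* we mean an algorithm that checks finite certificates for claims of the form "this rational sample has $j$ cells" and never accepts a false claim. It is *complete* if every true claim has an accepted certificate.

**Corollary 4.2.** *For each $d\ge d_0$, a complete certification method in dimension $d$ exists if and only if $T_{\exp}$ is decidable, that is, if and only if the Weak Schanuel Conjecture of [10] holds.*

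*Proof.* Given a complete method, we compute the number of cells by searching through all claims and certificates. Given an algorithm for the number of cells, we can check any claim directly. Now apply Theorem 1.4 and [10]. $\square$

In particular, extending the $\alpha$-certification of [8] to a method that provably succeeds on every sample would solve Tarski's problem. Our construction uses many auxiliary coordinates, which leaves the low-dimensional case open.

**Question 4.3.** What is the least dimension in which Theorems 1.2 and 1.4 hold? Do they hold in the plane?
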